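# Network Flow by Integer Matrix Scaling, and the Precision of Exact Elections

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a biproportional election, an $n\times n$ matrix of votes is scaled and rounded down so that it gets prescribed row and column sums. Rote and Zachariasen solve this problem as a minimum-cost flow problem. They show that numbers of logarithmic length suffice for approximate scaling, and they leave open how much precision an exact result needs.

For integer votes up to $V$ and at most $h$ seats, where $h\ge 72n^2$, we show that their fixed-point logarithms need $n\log(Vh)-O(n\log(n\log Vh))$ bits, and that $n\log(Vh)+O(\log n)$ bits are enough. For multipliers in an arbitrary encoding that is checked separately at each nonzero cell, we find the order of the necessary length in all ranges of the parameters.

We also reverse their reduction. Every unit-capacity minimum-cost flow problem with binary costs is contained, by a nonuniform construction, in an election with polynomially many seats in which all votes are equal to 1.

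## 1 Introduction

**The Integer Matrix Scaling Problem.** An *election* consists of a square matrix $A=(a_{ij})$ of nonnegative integers, the *votes*, and positive integer vectors $r$ and $s$ with a common total, the number of *seats*. A nonnegative integer matrix $X$ is *feasible* if

$$\sum_j x_{ij}=r_i,\qquad \sum_i x_{ij}=s_j,\qquad x_{ij}=0\text{ whenever }a_{ij}=0. \tag{1}$$

A feasible matrix is a *solution* if there are positive multipliers $\lambda_i,\mu_j$ with

$$a_{ij}\lambda_i\mu_j-1\le x_{ij}\le a_{ij}\lambda_i\mu_j. \tag{2}$$

An election with exactly one solution is *tie-free*. For $2\le n\le h$ and $V\ge1$, let $\mathcal E(n,V,h)$ be the set of elections that have a feasible matrix, at most $n$ rows, votes at most $V$, and at most $h$ seats. We write $\log$ for the binary logarithm and $\pi(x)$ for the number of primes up to $x$.

**Applications.** In an election the rows are parties and the columns are districts [2]. If $A$ is the all-ones matrix, the solutions are the tables with the given sums that minimize $\prod x_{ij}!$. These are the most probable contingency tables under independence, which occur in Fisher's exact test [13].

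**Previous Results.** Balinski and Demange [2] introduced the problem, and Gaffke and Pukelsheim [9] characterized its solutions as minimizers of a convex function. Rote and Zachariasen [19] treated this minimization as a flow problem with cost coefficients $\ln(t/a_{ij})$ and solved it in $O(n^4\log h)$ steps, with exact logarithms.

For real-valued scaling to accuracy $\varepsilon$, they showed that numbers with $O(\log n+\log\log L+\log\frac h\varepsilon)$ bits suffice, where $L$ is the ratio of the extreme positive entries [19, Theorem 5]. Their paper closes with the corresponding question for exact elections.

Later work gives faster algorithms and further precision bounds for the approximate problem [1, 5, 7]. Reitzig and Wild [18] describe the dangers of floating-point arithmetic in one-dimensional apportionment. We know of no earlier lower bound on the precision for the biproportional problem.

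**Related Work.** Short inputs are known to produce exponentially small differences in sums of square roots [17] and in shortest paths with rational weights [14]. Our model for arbitrary encodings is a simple form of the proof labeling schemes of Korman, Kutten, and Peleg [15], and gluing cycles is a standard lower-bound method there [10]. Polynomials with small coefficients and a zero of high order at 1 go back to Bloch and Pólya [3]. A universality theorem of a similar flavor to ours, for three-way tables, is due to De Loera and Onn [8].

**Our Contribution.** We answer the question of [19] for its fixed-point arithmetic (Theorem 1 in Section 3). Our bounds agree within a constant factor when $Vh$ exceeds a fixed power of $n$, and within a factor $1+o(1)$ when $\log(Vh)/\log n\to\infty$. Already the all-ones matrix with polynomially many seats needs $\Omega(n\log n)$ bits, against $O(\log n)$ bits for inverse-polynomial accuracy.

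Next we allow any representation of the multipliers that can be checked at each nonzero cell separately. Here we determine the order of the length for all $n$, $V$, and $h$ (Theorem 2 in Section 4).

Finally, we show that the low-order bits can carry an arbitrary computation on costs. For the all-ones matrix, the real-valued problem has the trivial solution $r_is_j/h$. The integer problem, with polynomially bounded sums, contains all unit-capacity flow problems with exponentially large costs (Theorem 3 in Section 6). Hence elections written in *unary* have nonuniform fast parallel algorithms if and only if the assignment problem with *binary* costs does (Theorem 4 in Section 7).

None of these results is a lower bound on sequential running time.

## 2 The Flow Model and Its Cycles

The cost of a feasible matrix is

$$C(X)=\sum_{i,j}\ \sum_{t=1}^{x_{ij}}\ln\frac t{a_{ij}}. \tag{3}$$

Its *residual network* has a vertex $R_i$ for each row and $S_j$ for each column. Each cell with $a_{ij}>0$ gives a *forward* arc $(R_i,S_j)$ of cost $\ln((x_{ij}+1)/a_{ij})$. If $x_{ij}>0$, it also gives a *backward* arc $(S_j,R_i)$ of cost $-\ln(x_{ij}/a_{ij})$.

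The next lemma is known [9, 19]. We include the proof because we will use its details.

**Lemma 1.** *For a feasible $X$, the following are equivalent: $X$ is a solution; $X$ minimizes $C$; the residual network has no negative cycle. If (2) holds and none of the positive values $a_{ij}\lambda_i\mu_j$ is an integer, the election is tie-free.*

*Proof.* Let $y_{ij}=a_{ij}\lambda_i\mu_j$, for any positive multipliers. On feasible matrices, $C$ differs by a constant from

$$C_y(X)=\sum_{i,j}\ \sum_{t=1}^{x_{ij}}\ln\frac t{y_{ij}}. \tag{4}$$

The contribution of a cell to (4) is minimal exactly when (2) holds, and the minimizer is unique if $y_{ij}$ is not an integer. So solutions minimize $C$, and the last statement follows.

A minimizer has no negative cycle, since we could send a unit of flow around it. If there is no negative cycle, let $d(v)$ be the least cost of a simple path that ends in $v$, the empty path included. Then $\lambda_i=e^{-d(R_i)}$ and $\mu_j=e^{d(S_j)}$ satisfy (2). $\square$

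To keep multipliers small, we use a familiar rearrangement.

**Lemma 2.** *If finitely many real numbers and their sum lie in $[-c,c]$, the numbers can be ordered so that all partial sums lie in $[-c,c]$.*

*Proof.* Take a negative term when the partial sum is positive, and a nonnegative term otherwise. When this is no longer possible, the remaining terms move the partial sum monotonically to the total. $\square$

A small example shows the difficulty. Take six parties and six districts with all sums equal to 1, where party $i$ runs only in districts $i$ and $i+1$ (mod 6). There are two feasible matrices. Give the cells of one the votes $z\pm11,\ z\pm6,\ z\pm5$, and the cells of the other $z\pm10,\ z\pm9,\ z\pm1$. This is a classical Prouhet–Tarry–Escott pair [4], and the two products differ by $100800$ for every $z$. For $z=10000$ the costs differ by about $10^{-19}$, which is below the resolution of double-precision logarithms.

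## 3 Fixed-Point Logarithms

For an integer $p\ge0$, a *$p$-bit table* is a nondecreasing function $\ell$ on the positive integers whose values are multiples of $2^{-p}$ and satisfy $|\ell(t)-\ln t|\le2^{-p}$. As in [19, Section 5], we replace $\ln(t/a_{ij})$ in (3) by $\ell(t)-\ell(a_{ij})$. The table is *adequate* for an election if every feasible matrix of least tabulated cost is a solution.

**The upper bound.** A feasible $X$ that is not a solution has a simple residual cycle of negative cost $\ln(U/U')$. Here $U$ and $U'$ are integers, and $U'$ is a product of at most $n$ votes and at most $n$ entries of $X$. The cost is therefore at most $-1/U'\le-(Vh)^{-n}$. The table changes it by at most $4n2^{-p}$. If $2^p>4n(Vh)^n$, the cycle stays negative, and $X$ does not have least tabulated cost.

**Two products that the table confuses.** Assume $h\ge72n^2$, and put $T=\lfloor h/(72n^2)\rfloor$. Number the primes in increasing order. Let $\mathcal A$ consist of the odd-numbered primes in $(V/2,V]$, and $\mathcal T$ of the even-numbered primes in $(T/2,T]$. If one of these sets is empty, replace it by $\{V\}$ or $\{T\}$, respectively. By Chebyshev's estimates,

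$$|\mathcal A|=\Omega(V/\log 2V),\qquad |\mathcal T|=\Omega(T/\log 2T).$$

A *word* $w$ consists of a multiset $a_1,\dots,a_n$ from $\mathcal A$ and a multiset $t_1,\dots,t_n$ from $\mathcal T$. Distinct words have distinct products $\Pi(w)=\prod_l a_lt_l$. The number $K$ of words is at least $(|\mathcal A||\mathcal T|)^n/(n!)^2$. With $\Lambda=n\log(Vh)$ and $\Gamma=n\log(n\log(Vh))$, this gives

$$\log K\ge\Lambda-O(\Gamma).$$

The numbers $\ln\Pi(w)$ lie in an interval of length $n\ln4$. Hence the table sums $\sum_l(\ell(a_l)+\ell(t_l))$ take $O(n2^p)$ values. For a given table sum, $\ln\Pi(w)$ is confined to an interval of length $4n2^{-p}$, which we cut into $O(1+nT2^{-p})$ pieces shorter than $1/(2T)$. This divides the words into $O(n2^p+n^2T)$ classes.

Suppose that $0\le p\le\Lambda-c\Gamma$ for a sufficiently large constant $c$. Then $\log(n^2T)\le\Lambda/2\le\Lambda-c\Gamma/2$, and there are more words than classes. We obtain words $w=(a_l,t_l)$ and $w'=(a'_l,t'_l)$ with equal table sums and

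$$0<\gamma:=\ln\Pi(w)-\ln\Pi(w')<\frac1{2T}.$$

**The election.** Indices are taken modulo $n$. Cell $(l,l)$ gets $a'_l$ votes, cell $(l+1,l)$ gets $a_l$ votes, and all other cells get $V$ votes. Put $\kappa=\gamma/(2n)$ and $\lambda_1=1$, and define the other multipliers by

$$a'_l\lambda_l\mu_l=t_le^{-\kappa},\qquad a_l\lambda_{l+1}\mu_l=t'_le^{\kappa}. \tag{5}$$

These equations are consistent, because the ratios $\lambda_{l+1}/\lambda_l=e^{2\kappa}a'_lt'_l/(a_lt_l)$ have product 1. Each ratio lies in $[1/6,6]$. By Lemma 2, we can number the quadruples $(a_l,t_l,a'_l,t'_l)$ so that all $\lambda_l$ lie in $[1/6,6]$. Then $V\mu_l\le12T$, and every value $a_{ij}\lambda_i\mu_j$ is at most $72T$.

The two values in (5) lie in the open intervals $(t_l-1,t_l)$ and $(t'_l,t'_l+1)$. Multiply all $\lambda_i$ by a number slightly below 1, so that this remains true and no value $a_{ij}\lambda_i\mu_j$ is an integer. Let $x_{ij}=\lfloor a_{ij}\lambda_i\mu_j\rfloor$, and let $r$ and $s$ be the row and column sums of $X$. They are positive, because $x_{l+1,l}=t'_l$, and their total is at most $h$. By Lemma 1, $X$ is the only solution.

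Now add one seat to every cell $(l,l)$ and remove one from every cell $(l+1,l)$. The new matrix is feasible. Its tabulated cost exceeds that of $X$ by

$$\sum_l\bigl(\ell(t_l)-\ell(a'_l)-\ell(t'_l)+\ell(a_l)\bigr)=0.$$

So some matrix other than $X$ has least tabulated cost. We have proved:

**Theorem 1.** *If $p>n\log(Vh)+\log(4n)$, every $p$-bit table is adequate for all of $\mathcal E(n,V,h)$. There is an absolute constant $c$ such that, if $h\ge72n^2$ and*

$$0\le p\le n\log(Vh)-c\,n\log(n\log(Vh)),$$

*every $p$-bit table is inadequate for some tie-free election in $\mathcal E(n,V,h)$ whose votes all lie in $(V/2,V]$.* $\square$

For $V=1$, the vote matrix in this lower bound is the all-ones matrix.

## 4 Other Encodings of the Multipliers

Published multipliers allow anyone to check a cell of the result by (2). Fractions, prime factorizations, or some unrelated code might serve this purpose with fewer bits.

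A *checking scheme* of length $b$ for $\mathcal E(n,V,h)$ has an arbitrary test for each position $(i,j)$. The test sees $a_{ij}$, $x_{ij}$, a $b$-bit label of row $i$, and a $b$-bit label of column $j$. We require that a feasible $X$ is a solution if and only if some choice of labels passes the tests at all cells with $a_{ij}>0$.

With $H=h/\log h$, define

$$\sigma(n,h)=\begin{cases}\sqrt H&\text{if }H\le n^2,\\ n\log(2H/n^2)&\text{if }H>n^2,\end{cases}\qquad B=\log\binom{n+\pi(V)}{n}+\sigma(n,h).$$

We will show that $B$ is the right order of magnitude.

**Lemma 3.** *Let $M_1$ be the number of products of at most $n$ positive integers up to $V$. Let $M_2$ be the number of products of at most $n$ positive integers with sum at most $2h$. Then $\log(M_1M_2)=O(B)$.*

*Proof.* Let $\Psi(x,y)$ count the positive integers up to $x$ without a prime factor above $y$. De Bruijn's estimate [20, Theorem III.5.2] gives, uniformly for $y\ge2$ and integers $u\ge1$,

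$$\log\Psi(y^u,y)=O\Bigl(u\log\bigl(1+\tfrac{\pi(y)}u\bigr)+\pi(y)\log\bigl(1+\tfrac u{\pi(y)}\bigr)\Bigr)=O\Bigl(\log\binom{u+\pi(y)}u\Bigr). \tag{6}$$

This bounds $M_1\le\Psi(V^n,V)$ for $V\ge2$. For $V=1$ we have $M_1=1$.

The prime factors of a number counted by $M_2$, taken with multiplicity, have sum at most $2h$. The number of partitions of $x$ into primes is $\exp O(\sqrt{x/\log x})$ [12]. So $\log M_2=O(\sqrt H)$, which settles the case $H\le n^2$.

If $H>n^2$, we split the prime factors at $z=h/n\ge\sqrt h$. The product of those up to $z$ is at most $(2h)^n\le z^{3n}$. Since $\pi(z)=O(H/n)$, (6) leaves $2^{O(\sigma)}$ possibilities for it.

There are at most $2n$ prime factors $q>z$. Their indices $\pi(q)=O(q/\log h)$ have sum $O(H)$. Pad the list of indices with zeros to length $2n$, sort it, and add $1,2,\dots,2n$ to its entries. The result determines the list, and it is a set of $2n$ distinct positive integers with sum at most some $S=O(H)$. The number of such sets is at most

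$$\binom S{2n}\Big/(2n)!\le\Bigl(\frac{e^2S}{4n^2}\Bigr)^{2n}=2^{O(\sigma)}.\qquad\square$$

**The upper bound.** Take the multipliers from the proof of Lemma 1. A simple path has at most $n$ forward and $n$ backward arcs, and the numbers $x_{ij}+1$ on its forward arcs have sum at most $h+n\le2h$. So every multiplier belongs to a fixed set of at most $(M_1M_2)^2$ positive rationals. We use its position in this set as the label, and (2) as the test. By Lemma 3, the length is $O(B)$.

**The lower bound.** Fix $k\le n/2$. A word is now a sequence $w=(a_l,t_l)_{l=1}^k$ of pairs of positive integers with $a_l\le V$ and $\sum t_l\le h/2$. Again $\Pi(w)=\prod a_lt_l$.

For two words $w,w'$, we define a $2k\times2k$ vote matrix and a matrix $X(w,w')$ as follows. Here $1\le l\le k$, row indices are taken modulo $2k$, and all other cells are zero.

| Cell | Votes | Seats |
|---|---|---|
| $(l,\,l)$ | $1$ | $t_l-1$ |
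| $(l+1,\,l)$ | $a_l$ | $1$ |
| $(k+l,\,k+l)$ | $a'_l$ | $0$ |
| $(k+l+1,\,k+l)$ | $1$ | $t'_l$ |

With the row and column sums of $X(w,w')$, this is an election in $\mathcal E(n,V,h)$. The cells with votes form a single cycle, so any other feasible matrix arises by adding an integer to the diagonal and subtracting it from the other cells of the cycle. The second and third lines of the table force this integer to be 1. The cost then changes by $\ln\Pi(w)-\ln\Pi(w')$. Therefore, if $\Pi(w)\ne\Pi(w')$, the election is tie-free, and $X(w,w')$ is its solution exactly when $\Pi(w)>\Pi(w')$.

Let $w_1,\dots,w_K$ be words with strictly increasing products. For each $i\le K/2$, fix labels that are accepted for $X(w_{2i},w_{2i-1})$.

Suppose that for some $i<j$ the labelings agree on rows $1$ and $k+1$. These are the only vertices shared by the two halves of the cycle. Taking the first half from $i$ and the second from $j$, we get accepted labels for $X(w_{2i},w_{2j-1})$, which is not a solution. Hence $2^{2b}\ge\lfloor K/2\rfloor$.

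We apply this to two families of words. In the first, $k=\lfloor n/2\rfloor$, all $t_l$ are 1, and each $a_l$ is 1 or a prime. There are $K=\binom{k+\pi(V)}k$ distinct products. Since $n\le3k$, we have $K^3\ge\binom{n+\pi(V)}n$.

In the second, $k=\min(\lfloor n/2\rfloor,\lceil\sqrt H\rceil)$, all $a_l$ are 1, and each $t_l$ is 1 or a prime up to $h/(2k)$. Unless $h$ is bounded by a constant, there are $\Omega(H/k)$ such primes. Then

$$\log K\ge k\log\bigl(1+\Omega(H/k^2)\bigr)=\Omega(\sigma(n,h)).$$

The better of the two families gives the lower bound.

**Theorem 2.** *For all $2\le n\le h$ and $V\ge1$, the set $\mathcal E(n,V,h)$ has a checking scheme of length $O(B)$. Every checking scheme has length $\Omega(B)-O(1)$, even if it is required to work only for tie-free elections.* $\square$

For example, the length is $\Theta(n\log V)$ if $h=n$ and $V\ge n^2$. For zero-one votes and $n\le h\le n^2$, it is $\Theta(\sqrt{h/\log h})$. Unlike Theorem 1, this lower bound uses vote matrices with zeros.

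## 5 Long Costs from Short Factors

So far we have needed only *some* pair of close products. To represent given costs, we must approximate a prescribed value with exponentially small error, using polynomially many factors of polynomial size.

**Lemma 4.** *For every integer $k\ge30$ there is an $L=k^{O(1)}$, $L\ge2$, with the following property. For every $y\in[-1,1]$ there are positive integers $t_l,t'_l\le6k^3$ with*

$$\Bigl|\,y-\sum_{l=1}^L\ln\frac{t_l}{t'_l}\Bigr|\le2^{-k}.$$

*Proof.* Let $D=k^3$. We begin with the classical pigeonhole argument, cf. [3, 4]. For a subset of $\{0,\dots,D-1\}$, the vector of its power sums of degrees $0,\dots,k-1$ takes at most $(2D)^{k^2}<2^D$ values. So two subsets have the same vector.

Subtract their generating polynomials and divide by the lowest power of the variable. We get a polynomial $g$ of degree less than $D$, with coefficients in $\{-1,0,1\}$, with $|g(0)|=1$, and with a zero of order at least $k$ at 1.

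Let $G(u)=g(e^{-u})$. For $u\ge0$, its $i$-th derivative is at most $D^{i+1}$ in absolute value. Taylor's formula and a geometric series give

$$|G(u)|\le D^2u,\qquad |G(u)|\le\frac{D^{k+1}u^k}{k!},\qquad |G(u)|\ge\tfrac12\ \text{ for }u\ge\ln3. \tag{7}$$

Write $g(z)^2=\sum_jf_jz^j$. Then $\sum f_j=0$ and $\sum|f_j|\le D^2$. Frullani's formula $\int_0^\infty(e^{-au}-e^{-bu})\,du/u=\ln(b/a)$ yields

$$\varphi(x):=-\sum_jf_j\ln(x+j)=\int_0^\infty G(u)^2e^{-xu}\,\frac{du}u>0.$$

For $x=1,\dots,4D$, the number $\varphi(x)$ is thus a sum of at most $D^2$ terms $\ln(t/t')$ with $t,t'\le6D$.

By (7), we have $\varphi(1)\le D^4$, and $\varphi(1)\ge\varphi(2)\ge c_0$ for an absolute constant $c_0>0$. Also,

$$\varphi(4D)\le\frac{D^{2k+2}(2k-1)!}{(k!)^2(4D)^{2k}}\le D^24^{-k}\le2^{-k}.$$

The integrand is nonnegative, so the Cauchy–Schwarz inequality gives $\varphi(x)^2\le\varphi(x-1)\varphi(x+1)$ for $x\ge2$. Consequently, for every positive integer $x$,

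$$\varphi(x)/\varphi(x+1)\le\varphi(1)/\varphi(2)\le D^4/c_0.$$

For $y\ge0$, subtract $\varphi(1)$ from $y$ as often as possible without making it negative. Do the same with $\varphi(2),\dots,\varphi(4D)$ in turn. Each value is used at most $D^4/c_0$ times, and the remainder is less than $2^{-k}$. This takes $O(D^7)$ terms $\ln(t/t')$, which we pad to a common length $L$ with terms $\ln(1/1)$. For $y<0$, exchange $t_l$ and $t'_l$. $\square$

## 6 Network Flow by Matrix Scaling

Consider a directed network without loops or isolated nodes. It has $m$ arcs of capacity 1, possibly parallel, with integer costs $|c_e|\le2^b$. A *supply vector* $d$ prescribes an integer value of outflow minus inflow at each node.

We represent each arc by a path of cells that are at or very near a tie. The all-ones matrix has no zeros with which to forbid the other cells, so we must keep those away from ties.

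Let $\beta=m+b+\beta_0$, where $\beta_0$ is a sufficiently large absolute constant. The bounds $\beta^{O(1)}$ below do not depend on the choice of $\beta_0$.

**The paths.** Apply Lemma 4 with $k=3\beta$, and let $M=6k^3$. For each arc $e$ we get integers $t_l,t'_l\le M$ such that $\gamma_e:=\sum_{l=1}^L\ln(t_l/t'_l)$ satisfies

$$|\gamma_e-4^{-\beta}c_e|\le8^{-\beta},\qquad\text{and hence}\qquad|\gamma_e|\le2^{1-\beta}. \tag{8}$$

By Lemma 2, we may assume that all partial products of the ratios $t_l/t'_l$ lie in $[1/M,M]$.

Every node becomes a row with $\lambda=1$. The arc $e=(u,v)$ becomes a path

$$u=i_0,\ j_1,\ i_1,\ j_2,\ \dots,\ j_L,\ i_L=v$$

with new columns $j_1,\dots,j_L$ and new rows $i_1,\dots,i_{L-1}$. We call $(i_{l-1},j_l)$ a *forward cell* with number $t_l$, and $(i_l,j_l)$ a *backward cell* with number $t'_l$. Set

$$\mu_{j_l}=t_l/\lambda_{i_{l-1}}\quad(1\le l\le L),\qquad \lambda_{i_l}=t'_l/\mu_{j_l}\quad(1\le l<L).$$

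In every path cell, $\lambda_i\mu_j$ equals the number of the cell, except that the last cell of $e$ has an extra factor $e^{\gamma_e}$. Add rows or columns with multiplier 1 to make the matrix square, of order $N=\beta^{O(1)}$. All products $\lambda_i\mu_j$ lie in $[M^{-2},M^3]$.

**The other cells.** Choose a prime $p_i$ for each row, independently and uniformly among the first $2\beta N^2$ primes. Let $P=\beta^{O(1)}$ be the largest prime in this pool. For a column $j$ on a path, let $q_j$ be the product of the primes of its two neighbors on the path. For the other columns, let $q_j=1$. Define

$$y_{ij}=\frac{\lambda_i}{p_i}\cdot2M^2Pq_j\mu_j.$$

This is a scaling of the all-ones matrix, and $2\le y_{ij}\le\beta^{O(1)}$. In a path cell, $p_i$ divides $q_j$. So $y_{ij}$ is an integer $T_{ij}\ge2$, or such an integer times $e^{\gamma_e}$ if it is the last cell of $e$.

In any other cell, the number $p_iy_{ij}=2M^2Pq_j\lambda_i\mu_j$ is independent of the choice of $p_i$. Its nearest integer is positive and less than $2^\beta$, and so it has fewer than $\beta$ prime divisors. The probability that $p_i$ is one of them is less than $1/(2N^2)$. We can therefore fix the primes so that this happens in no such cell. Then

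$$|y_{ij}-t|\ge\frac1{2P}\quad\text{for every cell off the paths and every integer }t. \tag{9}$$

**The election.** The *permitted* values of a path cell are $T_{ij}-1$ and $T_{ij}$. The only permitted value of any other cell is $\lfloor y_{ij}\rfloor$. All permitted values are positive.

Let $X^0$ be the matrix of permitted values that has $T_{ij}-1$ in the forward cells and $T_{ij}$ in the backward cells. Given a supply vector $d$ that admits a flow, take the row and column sums of $X^0$, and add $d_u$ to the sum of row $u$ for each node $u$.

Let $X$ be a matrix of permitted values with these sums. The sums at the inner rows and columns of a path force $X-X^0$ to have one value $f_e\in\{0,1\}$ on all forward cells of $e$, and $-f_e$ on all its backward cells. The sums at the nodes say that $f$ is a flow with supplies $d$. Conversely, every integral flow gives such a matrix, so at least one exists.

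It remains to compare costs. Let $y'$ equal $T_{ij}$ on the path cells and $y_{ij}$ elsewhere. The contribution of a cell to $C_{y'}$ is minimal exactly at its permitted values. By (9), each unit step away from them increases it by at least

$$\eta:=\frac1{2P(1+\max y'_{ij})}\ge\beta^{-O(1)}.$$

For an arbitrary feasible $X$, let $\Delta$ be the sum of the distances of its entries from their permitted values. Let $f_e=T_{ij}-x_{ij}$, where $(i,j)$ is the last cell of $e$. Since $y$ and $y'$ differ only in these cells,

$$C_y(X)-C_y(X^0)\ \ge\ \eta\Delta+\sum_e\gamma_ef_e, \tag{10}$$

with equality when $\Delta=0$.

If $\Delta=0$, the right side is at most $m2^{1-\beta}$, by (8). If $\Delta\ge1$, we use $\sum|f_e|\le m+\Delta$ to bound it from below by

$$\eta\Delta-(m+\Delta)2^{1-\beta}>m2^{1-\beta},$$

which holds when $\beta_0$ is large enough. By Lemma 1, every solution therefore has $\Delta=0$, and its flow minimizes $\sum\gamma_ef_e$ among the integral flows.

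If one integral flow has larger cost $\sum c_ef_e$ than another, then by (8) its value $\sum\gamma_ef_e$ is larger by at least $4^{-\beta}-m8^{-\beta}>0$. So the flow of a solution has minimum cost. We can read $f_e$ from the first cell of $e$, and we obtain:

**Theorem 3.** *For every network as above there is a square matrix $X^0$ of positive integers with total $(m+b)^{O(1)}$, with a designated row for each node and a designated cell for each arc, such that the following holds.*

*Let $d$ be any supply vector that admits a flow. Consider the election with all votes equal to 1 and with the sums of $X^0$, where $d$ is added to the sums of the designated rows. This election has a solution, and for every solution $X$, the designated cells of $X-X^0$ form a minimum-cost flow with supplies $d$.* $\square$

The theorem asserts the existence of $X^0$. We do not know how to find the polynomial $g$ of Lemma 4 in polynomial time.

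## 7 Parallel Complexity

One matrix $X^0$ serves all $k\times k$ assignment problems with $b$-bit costs, because the costs can be moved into the supplies.

Take $k$ sources of supply 1 and $k$ sinks of supply $-1$. Join every source to every sink by its own chain of stages $0,\dots,b-1$. Stage $l$ consists of two parallel routes of three arcs each. The first arc of one route costs $2^l$, and the other five arcs cost 0.

We *block* a route by giving its two inner nodes the supplies $+1$ and $-1$, in this order. This saturates its middle arc and forces its other two arcs to be empty. If bit $l$ of the cost of the pair is 1, we block the free route. Otherwise we block the costly one. All remaining supplies are 0. The integral flows are now exactly the assignments, with their correct costs.

The network depends only on $k$ and $b$. In the election of Theorem 3, each row sum therefore depends on at most one input bit, and the column sums are constant. Each bit of an optimal assignment can be read from a single cell of a solution.

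In the opposite direction, let an election be given in unary. By Theorem 1, we may use a fixed table with $O(n\log(Vh))$ bits. As in [19], we represent each nonzero cell by $h$ parallel arcs of capacity 1.

The usual reduction turns this flow problem into an assignment problem. Row $i$ gets $r_i$ copies and column $j$ gets $s_j$ copies. Each arc gets two new vertices joined by a free edge. One of them is joined to the copies of its row at the cost of the arc, and the other to the copies of its column at cost 0. Missing edges get a large cost, and all costs are scaled and shifted to nonnegative integers. With the table built in, circuits of polynomial size and polylogarithmic depth can construct this instance and recover $X$ from an optimal assignment.

Together, the two reductions give:

**Theorem 4.** *Either all or none of the following problems can be solved by nonuniform Boolean circuits of polynomial size and polylogarithmic depth:*

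*(a) finding a solution of a solvable election whose votes and sums are written in unary;*

*(b) the same problem with all votes equal to 1;*

*(c) finding an optimal assignment when the costs are written in binary.* $\square$

With a table of logarithmic precision, as used in [19] for approximate scaling, the second reduction produces polynomially bounded costs. Such assignment problems have randomized fast parallel algorithms [16]. For binary costs this is a long-standing question [11], and to our knowledge it is still open. Problem (c) contains the lexicographically first maximal bipartite matching problem, by taking powers of 2 as weights, and that problem is equivalent to stable marriage [6]. A fast parallel algorithm for exact elections, even with all votes equal, would thus give nonuniform ones for all these problems.
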